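# EVERY MARKOV CHAIN HAS ONE HIERARCHY FOR ALL TIMESCALES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multiscale methods cluster a Markov chain separately at each lag and read the results as levels of a hierarchy. The partitions need not be nested, and the usual justification assumes well-separated timescales. We prove that a near-optimal hierarchy exists without any such assumption. Every finite irreducible chain, reversible or not, has one nested sequence of partitions whose j-th level retains the walk within a universal constant factor of the best partition into modules of volume at most $2^{-j}$. This holds simultaneously for every j and every discount horizon. If the best partition leaks only $\varepsilon$, the same hierarchy, one bit coarser, leaks $O(\varepsilon^\beta)$, for any preassigned $\beta<\frac12$. No constant depends on the number of states, the spectrum or the number of scales. The output of any finite sweep can be converted into such a hierarchy in polynomial time. As a consequence, one shallow encoding tree captures a constant fraction of the optimal structural-entropy saving at all horizons, up to two bits. No exponent above $\frac12$ is possible, the leak bound fails for hidden Markov processes, and directed chains require averaging over lags.

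## 1 INTRODUCTION

A hierarchical agent or world model keeps one stack of abstractions and uses it at every planning horizon (Hafner et al., 2022). The tools that find abstractions work one timescale at a time. Markov stability (Delvenne et al., 2010), the map equation at Markov time (Schaub et al., 2012) and the structural entropy (SE) spectrum (Anonymous, 2026) all optimise a fresh partition for each lag. The last of these proposes to compose its partitions into a hierarchy with a timescale per level. Its theory covers nearly uncoupled chains, whereas both of its non-planted examples coarsen smoothly, with no plateau. Does an arbitrary chain have a hierarchy that serves all its timescales, or must a nested model give some of them up?

There are two obstacles. Good partitions of different sizes may cross, and intersecting them adds up their leaks over an unbounded number of levels. Moreover, at one fixed size the best partition changes with the horizon. A hierarchy has a single parameter, yet it must compete with a two-parameter family of optima.

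We show that the Markov property overcomes both obstacles. Our contributions:

**(1) A universal hierarchy.** One hierarchy is constant-factor optimal at all module sizes and all horizons, and nearly lossless wherever a nearly lossless partition exists (Theorem 1).

**(2) Smoothing for directed chains.** Sets that retain the walk at one horizon can be replaced by sets whose boundary is crossed with probability $O(\sqrt{k})$, on the appropriate scale, at every lag k (Lemmas 3–5). No spectral theory is used.

**(3) Consequences for lag sweeps.** Any finite sweep can be made nested in polynomial time. We also obtain guarantees for $P^k$ on lazy reversible chains and for SE encoding trees (Corollaries 1–2).

**(4) Boundary cases.** Three examples show that the exponent, the Markov property and the averaging over lags are needed (Section 4).

## 2 RELATED WORK

**Clustering across Markov time.** Lambiotte et al. (2014) observe that optimal partitions at different times need not be nested. Schindler and Barahona (2023) measure this failure with persistent homology. We bound what nestedness costs in the objective. Our score follows the identity of Anonymous (2026), which writes the two-level SE saving as module persistence weighted by code length.

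**Nearly uncoupled chains.** Aggregation theory gives a hierarchy when timescales are separated (Simon and Ando, 1961). Shkolnikov (2012) attaches nested partitions to any reversible chain through its equilibration times. We know of no earlier result comparing one hierarchy with all partitions at all horizons.

**The price of hierarchy.** Constant-factor nested solutions are known for metric clustering (Dasgupta and Long, 2005; Lin et al., 2010; Arutyunova and Röglin, 2022) and for tree layouts (Alstrup et al., 2002). We borrow their doubling idea. In those problems the metric or access distribution is fixed and only the granularity varies. Räcke's (2008) decompositions approximate all cuts of one fixed undirected graph, with a logarithmic loss.

**Graph powers and capacities.** For a single set in an undirected graph, the square-root relation between one-step and k-step expansion is due to Kwok and Lau (2014); see also Raghavendra and Schramm (2013) and Chan et al. (2015). Metric Markov cotype expresses a related smoothing property of reversible chains (Mendel and Naor, 2013; OpenAI, 2026). Our Lemma 2 adapts Maz'ya's (2011) truncation method, and Lemma 3 uses a discrete form of Kato's (1972) inequality. Every statement we use is proved below.

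## 3 A HIERARCHY FOR ALL HORIZONS

### 3.1 Setup

Let P be an irreducible transition matrix on a set $\Omega$ of $n\ge2$ states. Let $\pi$ be its stationary law and $(X_k)$ the stationary chain. Write $\pi(f)=\sum_x\pi_xf(x)$. A module a has volume $V_a=\pi(a)$, code length $\log_2(1/V_a)$ and persistence $F_{aa}(k)=\Pr[X_0\in a,\,X_k\in a]$.

A *horizon* is an integer $t\ge2$. It determines the discount $\gamma=1-1/t$, an independent random lag N with $\Pr[N=k]=\gamma^k/t$ for $k\ge0$, and the successor representation $G_t=\sum_{k\ge0}\gamma^kP^k$ (Dayan, 1993).

**Definition 1 (score, hierarchy).** *The j-bit scores of a partition $\mathcal C$ at lag k and at horizon t are*

$$S_j(k;\mathcal C)=\sum_{a\in\mathcal C}F_{aa}(k)\min\{1,2^{-j}/V_a\},\qquad \bar S_j(t;\mathcal C)=\mathbb E\,S_j(N;\mathcal C).$$

*A hierarchy is a sequence of partitions $\mathcal T_0=\{\Omega\},\mathcal T_1,\dots$, each refining the previous one, in which every module of $\mathcal T_j$ is a single state or has volume at most $2^{-j}$.*

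If all code lengths are at least j, the score is the probability of finding the walk in its starting module. Larger modules are allowed but count proportionally less.

A *packing* $\mathcal A$ is a family of disjoint nonempty sets, and its *mass* is $|\mathcal A|=\sum_{a\in\mathcal A}V_a$. We view it as a partition by making the uncovered states one further module. For a partition or packing, $\mathrm{cut}_k$ is the probability that $X_0$ and $X_k$ lie in different modules. A *dyadic* number is $2^i$ with $i\in\mathbb Z$.

### 3.2 From persistence to thin boundaries

Let $\tau_a=\min\{k\ge0:X_k\in a\}$ and $h_a(x)=\mathbb E_x\gamma^{\tau_a}$. The *capacity* of a is $\mathrm{cap}_t(a)=\pi(h_a)/t$. It is monotone in a and at least $V_a/t$. The ratio $V_a/\mathrm{cap}_t(a)$ measures the time spent in a once it has been reached. The five lemmas below are proved in Appendix A.

**Lemma 1 (capacity and occupancy).** *Let $\lambda>0$.*

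*(i) If $f\ge0$, $f\ge\gamma Pf$, and $f\ge\lambda$ on a, then $\mathrm{cap}_t(a)\le\pi(f)/(\lambda t)$.*

*(ii) If $G_t\mathbf 1_a\le\lambda$ on a, then $G_t\mathbf 1_a\le\lambda h_a$ everywhere.*

*(iii) For every set b, $\pi\{x\in b:G_t\mathbf 1_b(x)\le\lambda\}\le\lambda\,\mathrm{cap}_t(b)$.*

**Lemma 2 (layers).** *Given t, $v=2^{-j}$ and $\mathcal C$, there are packings $\mathcal A_s$, for dyadic $s\in[v/8,t/8]$, with*

$$\mathrm{cap}_t(a)\le\frac{\min\{V_a,v\}}{s}\quad(a\in\mathcal A_s),\qquad t\,\bar S_j(t;\mathcal C)\le32\sum_s s\,|\mathcal A_s|.$$

For a function f, put $\Phi(f)=\pi((Pf-f)_+)$. By stationarity this also equals $\pi((f-Pf)_+)$.

**Lemma 3 (one threshold for all lags).** *Let $U\subseteq\Omega$ and $b=U\cap\{f>\theta\}$. Suppose $\pi(U\cap\{\theta<f\le\theta+\delta\})\le L\delta$ for all $\delta>0$. Then, for every k, the probability that one of $X_0,X_k$ lies in b and the other in $U\setminus b$ is at most $4\sqrt{kL\,\Phi(f)}$.*

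**Lemma 4 (smoothing a layer).** *Let $s>0$, and let $\mathcal A$ be a nonempty packing with $\mathrm{cap}_t(a)\le V_a/s$ for all $a\in\mathcal A$. There is a packing $\mathcal B$ with $|\mathcal B|\ge|\mathcal A|/2$, with $\max_b\mathrm{cap}_t(b)\le2\max_a\mathrm{cap}_t(a)$, and with*

$$\mathrm{cut}_k(\mathcal B)\le16\sqrt{k/s}\;|\mathcal B|^{3/4}(|\mathcal A|/2)^{1/4}\qquad\text{for all }k.$$

**Lemma 5 (smoothing a nearly lossless partition).** *If $\bar S_j(t;\mathcal C)=1-\varepsilon$, there is a packing of mass at least $1-13\varepsilon$, with all volumes at most $2^{1-j}$, such that $\mathrm{cut}_k\le16\sqrt{\varepsilon k/t}$ for all k.*

### 3.3 Main theorem: the universal hierarchy

**Theorem 1.** *For each $\beta\in(0,\frac12)$ there are constants $c\in(0,1)$ and K, depending only on $\beta$, with the following property. Every finite irreducible chain has a hierarchy $(\mathcal T_j)$ such that, for all horizons t, all $j\ge1$ and all partitions $\mathcal C$:*

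*(a) $\bar S_j(t;\mathcal T_j)\ge c\,\bar S_j(t;\mathcal C)$.*

*(b) If $\bar S_j(t;\mathcal C)\ge1-\varepsilon$, then $\bar S_{j-1}(t;\mathcal T_{j-1})\ge1-K\varepsilon^\beta$. Moreover, $S_{j-1}(k;\mathcal T_{j-1})\ge1-K\varepsilon^\beta$ at every lag $k\le t$.*

*For fixed rational $\beta$, given a rational P and a finite list of triples $(t,j,\mathcal C)$ with j in unary, a hierarchy satisfying (a) and (b) for the listed triples can be computed in polynomial time.*

The partition $\mathcal T_j$ does not depend on t. Up to the stated losses, changing the horizon only changes which level of one tree should be used.

The proof is in Appendix B. A smoothed layer of mass M and lifetime s cuts $O(M\min\{1,\sqrt{k/s}\})$ of the k-step flow. We select representative layers and intersect them in increasing order of $Ms^{-\beta}$. Since $0<\beta<\frac12$, the damage done to a layer by its predecessors is a convergent series over both shorter and longer lifetimes. Ordering by lifetime alone would not give this bound, because a rare fast structure could lie on the boundary of a common slow one.

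**Corollary 1 (exact lags).** *Let P be reversible with nonnegative eigenvalues, and let $S_j(k;\mathcal C)=q$ with $j,k\ge1$. Then $S_{j-1}(k;\mathcal T_{j-1})\ge1-K(1-q)^\beta$, and $S_j(r;\mathcal T_j)\ge cq/2$ for all lags $r\le cqk/2$.*

An encoding tree $\mathcal E$ is a tree of nested sets with root $\Omega$ and singleton leaves (Li and Pan, 2016). Write $a^-$ for the parent of a. The SE saving of $\mathcal E$ on the discounted flow is

$$\mathrm{SI}(t;\mathcal E)=\sum_{a\ne\Omega}\mathbb E F_{aa}(N)\log_2\frac{V_{a^-}}{V_a}=\mathbb E\log_2\frac1{V_{X_0\vee X_N}},$$

where $x\vee y$ is the smallest node containing x and y.

**Corollary 2 (one code for all horizons).** *Every chain has an encoding tree $\mathcal E^\circ$ of depth at most $2+\log_2\log_2(1/\pi_{\min})$ such that, for every t,*

$$\mathrm{SI}(t;\mathcal E^\circ)\ge\frac c4\max_{\mathcal E}\mathrm{SI}(t;\mathcal E)-2.$$

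(Proofs in Appendix C.)

## 4 BOUNDARY CASES

**Proposition 1.**

*(i) For $\beta>\frac12$, Theorem 1(b) fails for every K, even for reversible chains with nonnegative eigenvalues.*

*(ii) For stationary hidden Markov processes, Theorem 1(b) fails for every $\beta>0$ and every K.*

*(iii) For all $j,m\ge1$ there is a directed chain in which every partition $\mathcal D$ has a lag k with $\max_{\mathcal C}S_j(k;\mathcal C)=1$ but $S_j(k;\mathcal D)\le S_{j-1}(k;\mathcal D)\le2^{1-j}+1/m$.*

(Proof in Appendix C.) By (ii), the theorem depends on the state being Markovian. By (iii), neither of its parts extends to competitors at exact lags on general directed chains. The obstruction is periodicity, of the kind seen in the parity modules of Anonymous (2026).

## 5 LIMITATIONS

(i) The constants are unoptimised and poor. (ii) The endpoint $\beta=\frac12$ is open. (iii) The algorithm matches the partitions it is given; it does not find optimal ones. (iv) Scores include lag zero and are not null-calibrated, so (a) is informative when the optimum is well above $1/t$ and $2^{-j}$. (v) Corollary 2 concerns encoding trees. We do not prove that two-level SE has a constant-factor optimal nested path. (vi) The transition matrix is assumed known.

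## REPRODUCIBILITY STATEMENT

The paper contains no experiments. All results are proved in the appendices.

## REFERENCES

S. Alstrup, M. A. Bender, E. D. Demaine, M. Farach-Colton, T. Rauhe, and M. Thorup. Efficient tree layout in a multilevel memory hierarchy. arXiv:cs/0211010, 2002.

Anonymous. Timescale identification from k-step transition operators: the structural entropy spectrum. Submitted to ICLR 2027, 2026.

A. Arutyunova and H. Röglin. The price of hierarchical clustering. arXiv:2205.01417, 2022.

S. O. Chan, T. C. Kwok, and L. C. Lau. Random walks and evolving sets: faster convergences and limitations. arXiv:1507.02069, 2015.

S. Dasgupta and P. M. Long. Performance guarantees for hierarchical clustering. *J. Comput. Syst. Sci.*, 70(4), 2005.

P. Dayan. Improving generalization for temporal difference learning: the successor representation. *Neural Computation*, 5(4), 1993.

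J.-C. Delvenne, S. N. Yaliraki, and M. Barahona. Stability of graph communities across time scales. *PNAS*, 107(29), 2010.

D. Hafner, K.-H. Lee, I. Fischer, and P. Abbeel. Deep hierarchical planning from pixels. *NeurIPS*, 2022.

T. Kato. Schrödinger operators with singular potentials. *Israel J. Math.*, 13, 1972.

T. C. Kwok and L. C. Lau. Lower bounds on expansions of graph powers. *APPROX/RANDOM*, 2014.

R. Lambiotte, J.-C. Delvenne, and M. Barahona. Random walks, Markov processes and the multiscale modular organization of complex networks. *IEEE Trans. Netw. Sci. Eng.*, 1(2), 2014.

A. Li and Y. Pan. Structural information and dynamical complexity of networks. *IEEE Trans. Inf. Theory*, 62(6), 2016.

G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM J. Comput.*, 39(8), 2010.

V. Maz'ya. *Sobolev Spaces*. Springer, second edition, 2011.

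M. Mendel and A. Naor. Spectral calculus and Lipschitz extension for barycentric metric spaces. *Anal. Geom. Metr. Spaces*, 1, 2013.

OpenAI. Metric Markov cotype two of $\ell_1$. Preprint, github.com/openai/math, 2026.

H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.

P. Raghavendra and T. Schramm. Gap amplification for small-set expansion via random walks. arXiv:1310.1493, 2013.

M. T. Schaub, R. Lambiotte, and M. Barahona. Encoding dynamics for multiscale community detection: Markov time sweeping for the map equation. *Phys. Rev. E*, 86(2), 2012.

J. Schindler and M. Barahona. Analysing multiscale clusterings with persistent homology. arXiv:2305.04281, 2023.

M. Shkolnikov. Some universal estimates for reversible Markov chains. arXiv:1201.4510, 2012.

H. A. Simon and A. Ando. Aggregation of variables in dynamic systems. *Econometrica*, 29(2), 1961.

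## A DEFERRED PROOFS

**Proof of Lemma 1.** (i) The process $\gamma^kf(X_k)$ is a nonnegative supermartingale. Stopping at $\tau_a$ gives $f\ge\lambda h_a$. Now integrate.

(ii) The strong Markov property gives $G_t\mathbf 1_a(x)=\mathbb E_x[\gamma^{\tau_a}G_t\mathbf 1_a(X_{\tau_a})]$.

(iii) Let $a\subseteq b$ be the set in question. On a we have $G_t\mathbf 1_a\le G_t\mathbf 1_b\le\lambda$, so (ii) gives $G_t\mathbf 1_a\le\lambda h_b$. Integrate, using $\pi(G_t\mathbf 1_a)=tV_a$. □

**Proof of Lemma 2.** Fix $a\in\mathcal C$ and put $w=\min\{1,v/V_a\}$. For dyadic $\lambda$ let

$$a_\lambda=\{x\in a:wG_t\mathbf 1_a(x)\ge\lambda\},\qquad m_\lambda=\pi(a_\lambda).$$

On a we have $v\le wG_t\mathbf 1_a\le t$. Hence the contribution of a to $t\bar S_j$, namely $w\,\pi(\mathbf 1_aG_t\mathbf 1_a)$, is at most $2\Sigma$, where $\Sigma=\sum_{v\le\lambda\le t}\lambda m_\lambda$.

Call $\lambda$ *regular* if $m_\lambda\ge m_{\lambda/2}/4$. The value $\lambda=v$ is regular. Each irregular term of $\Sigma$ is at most half the preceding term, so the regular terms carry at least $\Sigma/2$.

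By Lemma 1(ii), $wG_t\mathbf 1_{a\setminus a_{\lambda/2}}\le\lambda/2$ everywhere. Therefore $wG_t\mathbf 1_{a_{\lambda/2}}\ge\lambda/2$ on $a_\lambda$. For regular $\lambda$, Lemma 1(i) gives

$$\mathrm{cap}_t(a_\lambda)\le\frac{2wm_{\lambda/2}}\lambda\le\frac{8wm_\lambda}\lambda\le\frac{8\min\{m_\lambda,v\}}\lambda.$$

Put each nonempty regular $a_\lambda$, $v\le\lambda\le t$, into $\mathcal A_{\lambda/8}$, and sum over a. □

**Proof of Lemma 3.** Let $g=(f-\theta)_+$. Jensen's inequality gives $Pg\ge(Pf-\theta)_+\ge g-(f-Pf)_+$, so $\Phi(g)\le\Phi(f)$. Telescoping gives $P^kg-g\le\sum_{i<k}P^i(Pg-g)_+$. Since g vanishes on $\{f\le\theta\}$,

$$\delta\Pr[f(X_0)\le\theta,\ f(X_k)\ge\theta+\delta]\le\pi((P^kg-g)_+)\le k\Phi(f).$$

The same argument for $-f$, with threshold $-\theta-\delta$, bounds the opposite crossing.

In the event of the lemma, either one of these crossings occurs or an endpoint lies in $U\cap\{\theta<f\le\theta+\delta\}$. Its probability is thus at most $2L\delta+2k\Phi(f)/\delta$. Take the infimum over $\delta$. □

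**Proof of Lemma 4.** Start with $U=\Omega$ and process the sets $a\in\mathcal A$ in any order. Put $m=V_a/2$. Skip a if $\pi(a\cap U)<m$. Otherwise let $y(\theta)=\pi(U\cap\{h_a>\theta\})$, which is at least m for $\theta<1$. Choose $\theta\in[\frac12,1)$ minimising

$$\theta-\tfrac14\sqrt{m/y(\theta)}.$$

The minimum is attained because y is a right-continuous step function. Comparison with $\frac12$ shows that $\theta\le\frac34$. Add $b=U\cap\{h_a>\theta\}$ to $\mathcal B$ and remove it from U.

For $0<\delta<\frac14$, minimality gives $\sqrt{m/y(\theta+\delta)}\le\sqrt{m/V_b}+4\delta$. Using $(1+z)^{-2}\ge1-2z$, we obtain

$$y(\theta)-y(\theta+\delta)\le8\delta\,V_b^{3/2}m^{-1/2}.$$

For $\delta\ge\frac14$ this holds trivially, since $V_b\ge m$.

We have $h_a\ge\gamma Ph_a$, so $\Phi(h_a)\le\mathrm{cap}_t(a)\le2m/s$. By Lemma 3, the k-step flow in both directions between b and the rest of U is at most $16\sqrt{k/s}\,V_b^{3/4}m^{1/4}$. A pair separated by $\mathcal B$ is counted when its first endpoint is removed. Summing and applying Hölder's inequality proves the cut bound.

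Lemma 1(i) gives $\mathrm{cap}_t(b)\le2\,\mathrm{cap}_t(a)$. At the end, at least half the volume of every a is covered, so $|\mathcal B|\ge|\mathcal A|/2$. □

**Proof of Lemma 5.** For $a\in\mathcal C$ let $f_a=G_t\mathbf 1_a/t$. These functions are nonnegative and sum to 1. Since $\pi(f_a)=V_a$, we may define

$$e_a=\pi(\mathbf 1_a(1-f_a))=\pi(\mathbf 1_{\Omega\setminus a}f_a),$$

and then $\sum_ae_a\le\varepsilon$. From $\gamma(Pf_a-f_a)=(f_a-\mathbf 1_a)/t$ we get $\Phi(f_a)\le2e_a/t$.

Choose $\theta_a\ge\frac12$ minimising $\theta+\pi\{f_a>\theta\}/(8V_a)$. Markov's inequality at $\theta=\frac12$ gives $\theta_a\le\frac34$. Minimality gives the hypothesis of Lemma 3 with $U=\Omega$ and $L=8V_a$. The sets $b_a=\{f_a>\theta_a\}$ are disjoint, and by Cauchy–Schwarz every subfamily satisfies

$$\mathrm{cut}_k\le16\sum_a\sqrt{kV_ae_a/t}\le16\sqrt{\varepsilon k/t}.$$

Also $\pi(a\setminus b_a)\le4e_a$ and $\pi(b_a\setminus a)\le2e_a$. Keep $b_a$ only if $e_a\le V_a/6$ and $V_a\le\frac32\cdot2^{-j}$. Kept sets have volume at most $2^{1-j}$. Modules violating the first condition have mass at most $6\varepsilon$. Those violating the second have weight below $\frac23$ in the score, hence mass at most $3\varepsilon$. The uncovered mass is at most $(4+6+3)\varepsilon$. □

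## B PROOF OF THEOREM 1

Fix a list of triples $(t,j,\mathcal C)$: either all triples or the given finite list. The symbol $\lesssim$ hides factors depending only on $\beta$.

### B.1 Generators

Apply Lemma 2 to every listed triple. Each nonempty layer gives a *request* $(t,v,s,\mathcal A)$, with $s\le t$. Lemma 4 turns $\mathcal A$ into a packing $\mathcal B$ whose sets have $\mathrm{cap}_t\le2v/s$. Attach two numbers to the request:

- the dyadic M with $M\le|\mathcal B|<2M$, so that $M>|\mathcal A|/4$;
- a median volume $u(\mathcal B)$, chosen among the volumes of its sets, such that the sets of volume at most $u(\mathcal B)$ and those of volume at least $u(\mathcal B)$ each have mass at least $|\mathcal B|/2$.

We select partitions of three types, called *generators*, and give each a positive *rank*.

**Type I (small volume).** For each pair $(s,M)$ that occurs, choose a request with the least median volume, and call that value $u(s,M)$. Its packing $\mathcal B$ is a generator of rank $Ms^{-\beta}$.

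**Type II (small capacity).** For each triple $(s,M,v)$ that occurs with $v<u:=u(s,M)$, choose a request with the least horizon $t'$. Let $\mathcal A'$ consist of the sets of its $\mathcal B$ with volume at least u. By minimality of u, we have $M/2\le|\mathcal A'|<2M$. Every $a\in\mathcal A'$ satisfies

$$\mathrm{cap}_{t'}(a)\le2v/s\le V_a/s',\qquad s'=su/(2v).$$

Apply Lemma 4 again, with $s'$. This gives a packing $\mathcal B'$ whose sets have $\mathrm{cap}_{t'}\le4v/s$. Let $M'$ be dyadic with $M'\le|\mathcal B'|<2M'$, so that $M'\ge M/4$. The packing $\mathcal B'$ is a generator of rank $M's^{-\beta}$.

Define integers $i,\ell\ge0$ by $2^i<u/v\le2^{i+1}$ and $M=2^{2-\ell}M'$. Lemma 4 and the trivial bound $\mathrm{cut}_k\le2|\mathcal B'|$ give

$$\mathrm{cut}_k(\mathcal B')\lesssim M'\min\{1,\omega\sqrt{k/s}\},\qquad\omega=2^{-i/2-\ell/4}.\tag{1}$$

The tuple $(s,M',i,\ell)$ determines M, then u, then v. Type I generators satisfy (1) with $M'=M$ and $i=\ell=0$. So each tuple corresponds to at most two generators.

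**Type III (nearly full coverage).** Consider the listed triples with $\varepsilon:=1-\bar S_j(t;\mathcal C)\le1/26$. Irreducibility and $j\ge1$ give $\varepsilon>0$. Attach to each the dyadic s with $s\le t/\varepsilon<2s$.

For each s and each $d\in\{\frac12,\frac14,\dots\}$, consider the triples with this s and with $13\varepsilon\le d$. If there are any, choose one with the largest j, which exists because $\bar S_j\le n2^{-j}$. Let $\mathcal B_{s,d}$ be its packing from Lemma 5. It leaves mass at most d uncovered and has $\mathrm{cut}_k\le16\sqrt{k/s}$.

Label each state by the largest d for which $\mathcal B_{s,d}$ covers it, together with the covering set. States that are never covered share one label. The resulting partition $\mathcal D_s$ is a generator of rank $s^{-\beta}$.

If $\mathcal D_s$ separates two states, take the largest d at which either is covered. Then $\mathcal B_{s,d}$ separates them, and if $d<\frac12$ both are uncovered by $\mathcal B_{s,2d}$. Using $\min\{x,y\}\le x^{1-2\beta}y^{2\beta}$,

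$$\mathrm{cut}_k(\mathcal D_s)\le\sum_d\min\{2d,16\sqrt{k/s}\}\lesssim(k/s)^\beta.\tag{2}$$

### B.2 Intersecting the generators

Let $\mathcal Q_\rho$ be the common refinement of all generators of rank at most $\rho$. We claim that, for a constant $K_0$ depending only on $\beta$,

$$\mathrm{cut}_k(\mathcal Q_\rho)\le K_0\,\rho\,k^\beta\qquad\text{for all }\rho>0,\ k\ge0.\tag{3}$$

The cut of a common refinement is at most the sum of the cuts. For fixed $i,\ell$, the sum of (1) over dyadic s and dyadic $M'\le\rho s^\beta$ is

$$\lesssim\rho\sum_ss^\beta\min\{1,(\omega^2k/s)^{1/2}\}\lesssim\rho\,(\omega^2k)^\beta.$$

Indeed, the terms decay geometrically on both sides of $s=\omega^2k$, because $0<\beta<\frac12$. The sum of $\omega^{2\beta}$ over $i,\ell\ge0$ converges. By (2), Type III contributes $\lesssim\sum_{s^{-\beta}\le\rho}(k/s)^\beta\lesssim\rho k^\beta$. This proves (3).

### B.3 Grouping by volume

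Call the modules of the partitions $\mathcal Q_\rho$, together with $\Omega$ and all singletons, *pieces*. Any two pieces are nested or disjoint.

**Lemma 6.** *There is a hierarchy such that, for every j and $v=2^{-j}$:*

*(i) each piece of volume at most v lies in a module of $\mathcal T_j$ of volume at most v;*

*(ii) each piece p with $V_p>v$ meets at most $9V_p/v$ modules of $\mathcal T_j$.*

*Proof.* Order the states so that all pieces are intervals. The *j-blocks* are the maximal pieces of volume at most $2^{-j}$, together with the heavier singletons. They form a partition refining the $(j-1)$-blocks.

Start from $\mathcal T_0=\{\Omega\}$. Within each module of $\mathcal T_{j-1}$, scan the j-blocks from left to right. Start a new module whenever adding the next block would take the current volume above $2^{-j}$. This defines $\mathcal T_j$ and proves (i).

A boundary created at level i separates two modules of total volume greater than $2^{-i}$. None falls inside p if $V_p\le2^{-i}$. Otherwise, for all but the first and last such boundaries inside p, both adjacent modules lie in p. Each module is adjacent to at most two boundaries, so p contains at most $2+2\cdot2^iV_p\le4\cdot2^iV_p$ boundaries of level i. Summing over $i\le j$, the piece meets at most $1+8V_p/v\le9V_p/v$ modules. □

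This is the hierarchy of Theorem 1.

### B.4 Part (a)

Fix a listed triple $(t,j,\mathcal C)$ and put $v=2^{-j}$. For $x\in a\in\mathcal T_j$ define

$$D(x)=\min\{1,v/V_a\}\,G_t\mathbf 1_a(x),$$

so that $\pi(D)=t\bar S_j(t;\mathcal T_j)$. Choose $\eta\in(0,\frac12]$ with $K_0\eta^\beta\le\frac1{16}$, and put $c_0=\min\{\eta/4,1/288\}$. We show that every request $(t,v,s,\mathcal A_s)$ of this triple satisfies

$$\pi\{D\ge c_0s\}\ge|\mathcal A_s|/64.\tag{4}$$

Let M be the number attached to the request. There are two cases.

- If $u(s,M)\le v$, take the Type I generator for $(s,M)$. Let W be the union of its sets of volume at most v, and put $M^*=M$.
- Otherwise take the Type II generator for $(s,M,v)$, whose horizon satisfies $t'\le t$. Let W be the union of all its sets, and put $M^*=M'$.

In both cases $\pi(W)\ge M^*/2$ and $M^*>|\mathcal A_s|/16$. The partition $\mathcal Q=\mathcal Q_{M^*s^{-\beta}}$ refines the chosen generator, so W is a union of its pieces. By (3), $\mathrm{cut}_k(\mathcal Q)\le K_0M^*(k/s)^\beta$.

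*Pieces $p\in\mathcal Q$ in W with $V_p\le v$.* Let $e(x)$ be the probability that the walk from x is outside its $\mathcal Q$-module at time k, averaged over the integers $0\le k\le\eta s$. Then $\pi(e)\le M^*/16$, so $\pi\{e>\frac12\}\le M^*/8$. There are more than $\eta s$ such integers, and each has $\gamma^k\ge1-k/t\ge\frac12$. If $x\in p$ and $e(x)\le\frac12$, Lemma 6(i) gives

$$D(x)\ge G_t\mathbf 1_p(x)\ge\eta s/4.$$

*Pieces $p\in\mathcal Q$ in W with $V_p>v$.* These occur only in the second case. By Lemma 6(ii), $\mathcal T_j$ divides p into at most $9V_p/v$ sets z. Each lies in a set of the generator, so $\mathrm{cap}_{t'}(z)\le4v/s$. Note also that $G_t\ge G_{t'}$ entrywise.

If the module of $\mathcal T_j$ containing z has volume at most v, then $D\ge G_{t'}\mathbf 1_z$ on z. By Lemma 1(iii), $D>s/288$ on all of z except mass at most $v/72$.

Otherwise that module is a single state x with $\pi_x>v$. Lemma 1(iii), with $\lambda=G_{t'}\mathbf 1_z(x)$, gives $G_{t'}\mathbf 1_z(x)\ge\pi_xs/(4v)$. Hence $D(x)\ge s/4$.

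So at most mass $V_p/8$ of such a piece has $D<c_0s$. Combining the two kinds of piece,

$$\pi\{D\ge c_0s\}\ge\tfrac78\pi(W)-\tfrac18M^*\ge\tfrac14M^*,$$

which proves (4).

Finally, $2D\ge\sum_sc_0s\,\mathbf 1\{D\ge c_0s\}$, where s ranges over dyadic numbers. By (4) and Lemma 2,

$$t\bar S_j(t;\mathcal T_j)\ge\frac{c_0}{128}\sum_ss|\mathcal A_s|\ge\frac{c_0}{4096}\,t\bar S_j(t;\mathcal C).$$

### B.5 Part (b) and running time

We may assume that $\varepsilon=1-\bar S_j(t;\mathcal C)$ and, by enlarging K, that $\varepsilon\le1/26$. Let s be the Type III parameter of the triple. Let $d^*$ be the least dyadic number with $d^*\ge13\varepsilon$.

For every $d\ge d^*$ the triple was a candidate for $\mathcal B_{s,d}$, so that packing has volumes at most $2^{1-j}$. Thus all but mass $d^*<26\varepsilon$ lies in modules of $\mathcal D_s$ of volume at most $2^{1-j}$. The same holds for its refinement $\mathcal Q_{s^{-\beta}}$. Lemma 6(i) and (3) give, for every k,

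$$S_{j-1}(k;\mathcal T_{j-1})\ge1-26\varepsilon-K_0(k/s)^\beta\ge1-26\varepsilon-K_0(2\varepsilon k/t)^\beta.$$

This proves the claim for $k\le t$. Averaging over N, with $\mathbb EN^\beta\le t^\beta$, proves the discounted claim.

For a finite list, each triple yields $O(j+\log t)$ requests. The functions $G_t\mathbf 1_a$ and $h_a$ solve rational linear systems. Each threshold is chosen from at most $n+1$ candidates. All remaining choices range over polynomially many objects, and $\mathcal T_j$ consists of singletons once $2^{-j}<\pi_{\min}$. The construction therefore runs in polynomial time. □

## C COROLLARIES AND BOUNDARY CASES

**Proof of Corollary 1.** By the spectral theorem, each $F_{aa}(k)$ is a nonnegative mixture of sequences $\lambda^k$ with $\lambda\in[0,1]$. Scores are therefore convex and nonincreasing in the lag. Take $t=k+1$, so that $\mathbb EN=k$. Jensen's inequality gives $\bar S_j(t;\mathcal C)\ge q$, and Theorem 1(b) gives the first claim. For the second, Theorem 1(a) gives

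$$cq\le\bar S_j(t;\mathcal T_j)\le\Pr[N<r]+S_j(r;\mathcal T_j)\le r/t+S_j(r;\mathcal T_j).\qquad\square$$

**Proof of Corollary 2.** Let $J=\{1,2,4,\dots\}$, and let $\mathcal E^\circ$ consist of $\Omega$ and the modules of $\mathcal T_j$ for $j\in J$. Its depth is as stated. For a tree $\mathcal E$ put $L_{\mathcal E}=\log_2(1/V_{X_0\vee X_N})$.

Let $\mathcal C_j$ consist of the maximal nodes of $\mathcal E$ of volume at most $2^{-j}$, together with the heavier singletons. Then $\Pr[L_{\mathcal E}\ge j]\le\bar S_j(t;\mathcal C_j)$. Since $L\le1+\sum_{j\in J}j\,\mathbf 1\{L\ge j\}$, Theorem 1(a) gives

$$\mathrm{SI}(t;\mathcal E)\le1+c^{-1}\sum_{j\in J}j\,\bar S_j(t;\mathcal T_j).$$

A pair with $L_{\mathcal E^\circ}=L$ has weight at most $\min\{1,2^{L-j}\}$ in the score of $\mathcal T_j$. Moreover $\sum_{j\in J}j\min\{1,2^{L-j}\}\le4L+4$. Hence $\mathrm{SI}(t;\mathcal E)\le1+(4/c)(\mathrm{SI}(t;\mathcal E^\circ)+1)$, which implies the claim. □

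**Proof of Proposition 1.** For (i) and (ii), let $X=(Y,Z)$ have independent stationary coordinates. The coordinate $Z\in\{1,2,3,4\}$ is redrawn uniformly with probability $p=1/t_*$ at each step, where $t_*\ge2$ is an integer. Let $\mu$ be the least one-step cut of a nontrivial partition of the values of Y.

Suppose that (b) holds, and fix $\eta\in(0,1)$ with $K\eta^\beta<\frac16$. We will choose Y so that some partition has $\bar S_2(t_*;\cdot)\ge1-\eta$. Then $\bar S_1(t_*;\mathcal T_1)>\frac56$.

At horizon $t_*$, Z is redrawn by time N with probability $1-1/(2-p)\ge\frac13$. Given a redraw, a partition depending only on Z has 1-bit score at most $\frac12$. Such a partition therefore has $\bar S_1(t_*;\cdot)\le\frac56$. So $\mathcal T_1$ splits some fibre $\{Z=z\}$.

At horizon 2, the event that $N=1$ and $Z_0=Z_1=z$ has probability at least $1/32$. Hence $\bar S_1(2;\mathcal T_1)\le1-\mu/32$. The partition by Z has $\bar S_2(2;\cdot)\ge1-p$, so (b) forces

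$$\mu/32\le Kp^\beta.\tag{5}$$

(i) Let Y be the lazy simple random walk on a cycle of length m, with $4\mid m$, and let $t_*=\lfloor\eta^2m^2/16\rfloor$. The partition into four equal arcs leaks at most $4\sqrt{t_*}/m\le\eta$. Here $\mu=1/m$ and $p=\Theta(m^{-2})$, so (5) fails for large m when $\beta>\frac12$. The product chain is reversible with nonnegative eigenvalues.

(ii) Let a hidden symbol in $\{1,2,3,4\}$ be redrawn uniformly with probability $\eta p/3$ per step. Let Y report it, except that each report is independently replaced by a uniform symbol with probability $\eta/3$. The partition by Y leaks at most $\eta$ at horizon $t_*$. Since $\mu\ge\eta/48$, inequality (5) fails as $p\to0$.

(iii) Take distinct primes $p_1,\dots,p_m\ge2^j$ with product n, and the rotation $x\mapsto x+1$ of $\mathbb Z_n$. The residue classes modulo $p_i$ have j-bit score 1 at each of the lags $p_i,2p_i,\dots,n$. The average of $P^k$ over these lags is the conditional expectation $E_i$ given $x\bmod p_i$.

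The m residues are independent, so Bessel's inequality gives $\sum_i\big(\pi(\mathbf 1_aE_i\mathbf 1_a)-V_a^2\big)\le V_a$ for every set a. Averaged over i and the corresponding lags, $S_{j-1}(k;\mathcal D)$ is therefore at most

$$\sum_{a\in\mathcal D}\min\{1,2^{1-j}/V_a\}\,(V_a^2+V_a/m)\le2^{1-j}+1/m.$$

At one of these lags the score is at most its average. □
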